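# A Short Proof of the Privacy Guarantee of PrivBayes

Claude

*Autonomous unpublished manuscript*

PrivBayes, due to Zhang, Cormode, Procopiuc, Srivastava, and Xiao, generates synthetic data from a privately learned Bayesian network. Its main theorem states that the method is $(\varepsilon_1+\varepsilon_2)$-differentially private. The difficult ingredient is the sensitivity of the score used to select the network. For mutual information, the algorithm relies on two essentially optimal constants, one for binary attributes and one for general attributes, and the usual entropy estimates reach neither.

This paper gives a short, self-contained proof of the theorem for all three score functions and all four encodings, with the original noise levels. We view two neighboring datasets as two ways of adding a tuple to the same table. Both constants for mutual information then follow from one inequality that involves only row totals. The proof needs no multivariate optimization and uses no earlier result on privacy or entropy.

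**Key Words and Phrases:** Differential privacy, Bayesian network, mutual information, sensitivity

## 1 INTRODUCTION

A data owner who publishes synthetic data depends on a privacy proof, and should be able to check all of it. For PrivBayes [11], the guarantee is Theorem 3.2 of that paper, which follows by composition once the sensitivities of three score functions are known. These are the mutual information $I$ and two surrogates, $F$ and $R$. The substance of the proof lies in these bounds, and the one for $I$ is delicate for two reasons.

**Exact Constants:** PrivBayes calibrates its randomness to explicit formulas. An estimate that is off by a constant factor proves a weaker privacy guarantee than the one claimed.

**Coupled Counts:** Replacing a tuple can alter two cells, two row totals, and two column totals of a contingency table. These six numbers constrain one another, and the constants cannot be reached without using the constraints.

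### 1.1 Related Work

Short arguments show that one sample changes an empirical entropy by $O(\log n/n)$; see Antos and Kontoyiannis [1] and Bindschaedler et al. [2]. In the same spirit, Lazarsfeld et al. [7] obtain $(4\log n+6)/n$ for a statistic based on normalized mutual information. However, PrivBayes needs constants close to $(\log n)/n$ and $(2\log n)/n$, so these bounds do not give its theorem.

The closest earlier idea is due to Friedman and Schuster [6]. To build private decision trees, they bound the change in a count-scaled conditional entropy when one record is inserted. The same increment appears in our proof. Their bound depends only on the size of the dataset, whereas ours depends on the number of tuples outside the row of the inserted record. That dependence produces the exact constants.

For scores related to $R$, Zhang et al. [12] treat insertion and deletion by a cell-by-cell calculation. Vologdin et al. [10] treat $2R^2$ by using the triangle inequality to separate the joint distribution from its marginals, and we use the same separation. The later accounts of PrivBayes that we know of either refer back to [11] for the sensitivity of $I$ [3] or analyze accuracy for a given network [8].

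### 1.2 Contributions

Our contribution is the argument in Section 4. One application of concavity removes four of the six counts, leaving

$$n\,I(P')-n\,I(P)\;\le\; g(r)+g(n-1-r)-g(r').$$

Here $g$ is a fixed increasing concave function, and $r,r'$ are row totals of the table of shared tuples. Dropping the last term gives the general constant. With two rows, the last term cancels one of the other two, which gives the binary constant. We know of no comparably short derivation of these constants.

### 1.3 Relation to the Original Proof

We prove Theorem 3.2 of [11] together with the bounds that it rests on, namely Lemma 4.1, Theorem 4.5, and Theorem 5.3 of that paper. None of these is assumed.

Section 3 writes out the standard arguments for the Laplace mechanism [4], the exponential mechanism [9], and composition and post-processing [5] as one comparison of densities. The argument for $F$ is the one indicated in [11]. We claim no novelty for these parts.

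The original proofs for $I$ and $R$ are deferred to the electronic appendix of [11]. That appendix was not available to us, so we cannot compare against it line by line or exclude that individual steps coincide.

## 2 PRELIMINARIES

This section fixes notation and describes the algorithm. Logarithms have base 2.

### 2.1 Differential Privacy

A dataset consists of $n$ tuples over $d$ attributes. Two datasets are *neighboring* if one results from the other by replacing a single tuple.

*Definition 2.1 ($\varepsilon$-Differential Privacy [4]).* An algorithm $G$ is $\varepsilon$-differentially private if $\Pr[G(D)\in E]\le e^{\varepsilon}\Pr[G(D')\in E]$ for all neighboring $D,D'$ and all events $E$.

Write $\delta(P,Q)=\frac12\|P-Q\|_1$ for the total variation distance. Let $P$ and $P'$ be the empirical distributions of the same attributes in two neighboring datasets. Replacing a tuple moves mass at most $1/n$, so

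$$\delta(P,P')\le 1/n. \tag{1}$$

### 2.2 PrivBayes

As in [11], the size $n$, the attribute domains, and the parameters are public. Binning, encoding, and generalization are fixed maps applied to each tuple, so they take neighboring datasets to neighboring or equal datasets. We may therefore work with the encoded data, whose domains are finite.

An *attribute-parent (AP) pair* $\omega=(X,\Pi)$ consists of an attribute and a set of possibly generalized attributes. We regard $\Pi$ as one variable, which has a single value if the set is empty. Let $P_D^\omega$ be the empirical distribution of $(X,\Pi)$ in $D$, arranged with rows indexed by $X$ and columns by $\Pi$. For such a distribution $P$, with marginals $P_X$ and $P_\Pi$, the three scores are

$$I(P)=\sum_{x,\pi}P(x,\pi)\log\frac{P(x,\pi)}{P_X(x)P_\Pi(\pi)},$$

$$F(P)=-\min_{Q\in\mathcal P^\diamond}\delta(P,Q),\qquad R(P)=\delta(P,\,P_X\otimes P_\Pi).$$

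Here $\mathcal P^\diamond$ is the set of distributions on $\mathrm{dom}(X)\times\mathrm{dom}(\Pi)$ that maximize $I$. It depends only on the domains.

**Table 1. Calibration constants of [11] (for $I$, assume $n\ge2$)**

| Score | Constant |
|---|---|
| $I$, with $X$ or $\Pi$ binary | $\frac1n\log n+\frac{n-1}{n}\log\frac{n}{n-1}$ |
| $I$, in general | $\frac2n\log\frac{n+1}{2}+\frac{n-1}{n}\log\frac{n+1}{n-1}$ |
| $F$ | $1/n$ |
| $R$ | $3/n+2/n^2$ |

Fix a score $f\in\{I,F,R\}$. For each AP pair $\omega$, let $s_\omega$ be a public number at least as large as an applicable constant in Table 1. (In [11], one value serves for all pairs.) The algorithm has three phases.

1. (*Network learning*) Choose $\omega_1=(X_1,\emptyset)$ at random, independently of $D$. For $i=2,\dots,d$, form a finite nonempty candidate set $\Omega_i$ from $\omega_1,\dots,\omega_{i-1}$ and public information. Draw $\omega_i\in\Omega_i$ with probability proportional to
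$$w_D(\omega)=\exp\left(\frac{\varepsilon_1\,f(P_D^\omega)}{2(d-1)\,s_\omega}\right).$$
The network is $\mathcal N=(\omega_1,\dots,\omega_d)$.

2. (*Distribution learning*) Let $0\le k<d$ be public, and put $\lambda=2(d-k)/(n\varepsilon_2)$. For $i=k+1,\dots,d$, obtain a table $T_i$ by adding independent noise of density $e^{-|t|/\lambda}/(2\lambda)$ to each cell of $P_D^{\omega_i}$.

3. (*Data synthesis*) Using only $\mathcal N$ and $T=(T_{k+1},\dots,T_d)$, clip and normalize the tables, derive conditional distributions, and sample and decode the output.

This description covers every variant in [11]. In its Algorithms 1 and 2, $k$ is the degree of the network, and in its Algorithms 3 and 4 we take $k=0$. The $\theta$-usefulness rule and the maximal parent sets of its Algorithms 5 and 6 only determine $k$ and $\Omega_i$, and they never read a tuple.

## 3 PROOF OVERVIEW

This section reduces the theorem to one property of the scores: for all neighboring $D,D'$ and all AP pairs $\omega$,

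$$|f(P_D^\omega)-f(P_{D'}^\omega)|\le s_\omega. \tag{2}$$

Lemma 4.1 proves (2) for $I$, and Lemma 5.1 proves it for $F$ and $R$.

**Theorem 3.1 (Theorem 3.2 of [11]).** *With any of the scores $I$, $F$, and $R$, PrivBayes is $(\varepsilon_1+\varepsilon_2)$-differentially private.*

*Proof.* Let $|T_i|$ be the number of cells of $T_i$. The pair $(\mathcal N,T)$ has density

$$p_D(\mathcal N,T)=\Pr[\omega_1]\;\prod_{i=2}^{d}\frac{w_D(\omega_i)}{\sum_{\omega\in\Omega_i}w_D(\omega)}\;\prod_{i=k+1}^{d}\frac{\exp\left(-\|T_i-P_D^{\omega_i}\|_1/\lambda\right)}{(2\lambda)^{|T_i|}}.$$

Fix $(\mathcal N,T)$, which also fixes every $\Omega_i$, and replace $D$ by a neighbor $D'$.

By (2), each weight changes by a factor of at most $e^{\varepsilon_1/(2(d-1))}$ in either direction, and hence so does each sum of weights. The first product therefore changes by a factor of at most $e^{\varepsilon_1}$.

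By (1), each norm changes by at most $2/n$. The second product therefore changes by a factor of at most $e^{2(d-k)/(n\lambda)}=e^{\varepsilon_2}$.

Thus $p_D\le e^{\varepsilon_1+\varepsilon_2}p_{D'}$ everywhere. Given $(\mathcal N,T)$, the probability that the output lies in an event $E$ does not depend on the dataset. Multiplying by this probability, integrating over $T$, and summing over $\mathcal N$ gives the claim. □

## 4 SENSITIVITY OF MUTUAL INFORMATION

Fix an AP pair $\omega$ and neighbors $D,D'$. Write $P=P_D^\omega$, $P'=P_{D'}^\omega$, and $m=n-1$. We first express the change in $I$ exactly, and then bound it.

### 4.1 A First-Cut Bound

Let $\varphi(t)=t\log t$, with $\varphi(0)=0$, and define

$$g(t)=\varphi(t+1)-\varphi(t)\qquad(t\ge0).$$

Then $g$ is continuous, $g(0)=0$, and the derivative $\log(1+1/t)$ is positive and decreasing. So $g$ is nonnegative, increasing, and concave. Moreover,

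$$g(m)=\log n+(n-1)\log\frac{n}{n-1},\qquad 2g\!\left(\frac m2\right)=2\log\frac{n+1}{2}+(n-1)\log\frac{n+1}{n-1}.$$

The two constants for $I$ in Table 1 are therefore $g(m)/n$ and $2g(m/2)/n$.

For a table of counts with total $n$, expanding the logarithm in the definition of $I$ gives

$$nI=\varphi(n)+\sum_{\text{cells}}\varphi(\text{count})-\sum_{\text{rows}}\varphi(\text{total})-\sum_{\text{columns}}\varphi(\text{total}).$$

Let $M$ be the table of counts of the $m$ tuples shared by $D$ and $D'$. The remaining tuple of $D$ falls in some cell. Let $a$, $r$, and $c$ be the count, row total, and column total of that cell **in $M$**. Define $a',r',c'$ in the same way for $D'$.

Adding the remaining tuple of $D$ to $M$ raises the three sums by $g(a)$, $g(r)$, and $g(c)$, and likewise for $D'$. Subtracting, we obtain

$$nI(P')-nI(P)=g(r)-g(r')+\big[g(c)-g(a)\big]-\big[g(c')-g(a')\big]. \tag{3}$$

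Since both tuples are added to the same table $M$, this identity holds whether or not their cells share a row or a column.

Each of the six values of $g$ in (3) lies in $[0,g(m)]$, which gives the bound $3g(m)/n$. With the binary calibration, that would prove only $(3\varepsilon_1+\varepsilon_2)$-differential privacy.

### 4.2 An Improved Bound

To remove the loss, we keep each bracket in (3) intact.

**Lemma 4.1.** *We have $|I(P')-I(P)|\le 2g(m/2)/n$. If $X$ or $\Pi$ is binary, then $|I(P')-I(P)|\le g(m)/n$.*

*Proof.* The $c-a$ shared tuples that lie in the column of a cell, but not in the cell itself, all lie outside its row. Hence $0\le c-a\le m-r$. Since $g$ is concave and increasing,

$$g(c)-g(a)\le g(c-a)-g(0)\le g(m-r).$$

Also $g(c')-g(a')\ge0$, because $c'\ge a'$. So (3) gives

$$nI(P')-nI(P)\le g(r)+g(m-r)-g(r'). \tag{4}$$

By concavity and $g(r')\ge0$, the right side is at most $2g(m/2)$.

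If $X$ is binary, there are two rows, so $r'$ equals $r$ or $m-r$. The right side of (4) is then $g(m-r)$ or $g(r)$, and is at most $g(m)$. If $\Pi$ is binary, transpose the table, which leaves $I$ unchanged.

Exchanging $D$ and $D'$ bounds the opposite difference. □

This establishes (2) for $I$. The next example is not needed for Theorem 3.1, but it shows that (4) gives the exact sensitivity.

*Example 4.2.* Put all $m$ shared tuples in cell $(1,1)$. Let $D$ add a tuple to $(1,1)$, and let $D'$ add one to $(2,2)$. Then (3) equals $g(m)$. This is the extremal binary example of [11].

Now suppose that both domains have at least three values. Put $\lfloor m/2\rfloor$ shared tuples in cell $(1,2)$ and $\lceil m/2\rceil$ in cell $(2,1)$. Let $D$ add a tuple to $(1,1)$, and let $D'$ add one to $(3,3)$. Then (3) equals

$$g(\lfloor m/2\rfloor)+g(\lceil m/2\rceil).$$

By concavity, this is the maximum of $g(r)+g(m-r)$ over integers $0\le r\le m$. By (4), it is therefore exactly $n$ times the sensitivity.

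Lemma 4.1 of [11] states its general constant as an equality. We see that equality holds for odd $n$, while for even $n$ the constant is a slight overestimate, since $g$ is strictly concave. The overestimate is harmless for privacy.

## 5 EXTENSIONS TO THE SURROGATE SCORES

Both remaining scores are defined by distances, so the triangle inequality suffices. We keep the notation $P,P'$ of Section 4.

**Lemma 5.1.** *We have $|F(P)-F(P')|\le 1/n$ and $|R(P)-R(P')|\le 3/n$.*

*Proof.* For every $Q$, inequality (1) gives $|\delta(P,Q)-\delta(P',Q)|\le 1/n$. Taking minima over the fixed set $\mathcal P^\diamond$ proves the bound for $F$.

For $R$, change the joint distribution and the two marginals one at a time:

$$\begin{aligned}
|R(P)-R(P')|&\le\delta(P,P')+\delta(P_X\otimes P_\Pi,\;P'_X\otimes P_\Pi)+\delta(P'_X\otimes P_\Pi,\;P'_X\otimes P'_\Pi)\\
&=\delta(P,P')+\delta(P_X,P'_X)+\delta(P_\Pi,P'_\Pi)\;\le\;3/n.
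\end{aligned}$$

The equality holds because the common factor in each pair of products sums to 1. The last step applies (1) three times. □

This establishes (2) for $F$ and $R$, and completes the proof of Theorem 3.1. It also shows that the theorem remains true when the term $2/n^2$ is removed from Table 1.

## 6 CONCLUDING REMARKS

The privacy of PrivBayes, with its original constants, follows from the triangle inequality and the monotonicity and concavity of one function. Measuring all counts in the table of shared tuples gives one formula for every way of replacing a tuple, and inequality (4) then serves both binary and general domains.

The proof of (4) uses nothing about the logarithm beyond the facts that $g$ is increasing and concave with $g(0)=0$. It therefore applies to any score built from cell, row, and column sums in the same way, provided that the increments of $\varphi$ have these properties. This may help in designing further scores.
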